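\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\cone}{cone}
\newcommand{\one}{\bm{1}}
\newcommand{\Wt}{\tilde{\bm{W}}}
\newcommand{\Gt}{\tilde{\bm{G}}}

\title{Proving uniqueness of maximum volume constrained end member analysis
via a line segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum volume constrained end member analysis (MVC-EMA) recovers the true end
members when they satisfy two scattering conditions, SSC1 and SSC2. The known
proof derives a norm bound from SSC1 by duality of second-order cones, and then
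treats the case of equality with SSC2. We give a proof without duality. For
three or more end members, the intermediate value theorem on one line segment
gives both the bound and the case of equality from SSC2 alone. For fewer end
members, both are immediate from SSC1.
\end{abstract}

\section{Introduction}\label{S:intro}

End member analysis (EMA) describes the grain size distributions of $I$
sediment specimens, each recorded in $J$ size classes, as mixtures of
$K\le\min\{I,J\}$ distributions called end members (EMs) \citep{weltje}. Write
$\one$ for a vector of ones, and read inequalities between matrices entrywise.
Without noise, the model for the $I\times J$ data matrix $\bm{\Pi}$ is
\begin{equation}\label{E:ema}
\bm{\Pi}=\bm{W}\bm{G},\quad \bm{W}\one=\one,\quad \bm{G}\one=\one,\quad
\bm{W}\in\Re_+^{I\times K},\quad \bm{G}\in\Re_+^{K\times J},
\end{equation}
where the rows of $\bm{G}$ are the EMs and the rows of $\bm{W}$ are the
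abundances.

The data do not in general determine the two factors. For highly mixed data,
\citet{qia} select the factorization whose EMs span the largest volume, a
criterion they call maximum volume constrained EMA (MVC-EMA). Their Theorem~1
says that MVC-EMA returns the true factors up to permutation, provided that
these have full rank and the true EMs satisfy the sufficiently scattered
condition (SSC) of \citet{huang14}. This condition has two parts, SSC1 and
SSC2.

Their proof follows an argument developed for nonnegative matrix factorization
(NMF) and topic models \citep{fu15,huang16,fu18}; the closest version is that
of \citet[Section~4]{fu18}. Two factorizations differ by a square matrix
$\bm{U}$. Dualizing the cone inclusion SSC1 bounds the rows of $\bm{U}$,
Hadamard's inequality bounds its determinant, and SSC2 settles the case of
equality. Later work on maximum volume criteria builds on the existing proofs.
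\citet{qib} follow the minimum volume arguments, and \citet{vuthanh} appeal to
the minimum volume theorem or to the theorem of \citet{tatli}, which is based
on inscribed ellipsoids.

We show that the duality part of the argument can be removed. The idea is that
a row of $\bm{U}$ which is too long can be moved along a line segment until it
violates SSC2. The reduction to $\bm{U}$ and the use of Hadamard's inequality
are taken from the papers above. A related device appears in
\citet[Lemma~3]{gillisluce}, who move a point along a segment in the same
convex set in order to bound the variables in a numerical test of SSC. We have
not found in earlier work the use of a segment to dispense with SSC1.

Section~\ref{S:unique} states the theorem and contains the whole proof.
Section~\ref{S:compare} compares it with the duality proof and examines the
role of SSC1. Section~\ref{S:conclusion} is a short conclusion.

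\section{Uniqueness theorem without cone duality}\label{S:unique}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\bm{e}_1,\dots,\bm{e}_K$ are
the standard basis vectors. We need one classical lemma.

\begin{lemma}[Hadamard's inequality]\label{L:hadamard}
If a $K\times K$ matrix $\bm{U}$ has rows $\bm{u}_1^T,\dots,\bm{u}_K^T$, then
$|\det\bm{U}|\le\prod_i\|\bm{u}_i\|$.
\end{lemma}

\begin{proof}
Subtract from each row its projection on the span of the preceding rows. This
keeps the determinant, lengthens no row, and makes the rows orthogonal. For
orthogonal rows $\bm{U}\bm{U}^T$ is diagonal, and equality holds.
\end{proof}

MVC-EMA is the problem
\begin{equation}\label{E:mvc}
\max\ \det(\bm{G}\bm{G}^T)\quad\text{subject to (\ref{E:ema})}.
\end{equation}
Let $(\Wt,\Gt)$ be the true factors, a solution of (\ref{E:ema}). The
assumptions of \citet{qia} are stated in terms of the sets
\begin{align*}
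\cone(\Gt)&=\{\Gt\bm{r}\mid\bm{r}\ge0\}, &
\mathbb{C}&=\{\bm{x}\in\Re_+^K\mid\one^T\bm{x}\ge\sqrt{K-1}\,\|\bm{x}\|\},\\
\cone^*(\Gt)&=\{\bm{y}\mid\Gt^T\bm{y}\ge0\}, &
\mathbb{C}^*&=\{\bm{y}\in\Re^K\mid\one^T\bm{y}\ge\|\bm{y}\|\},
\end{align*}
and of the boundary $\mathrm{bd}\,\mathbb{C}^*$, which for $K\ge2$ is the
surface $\one^T\bm{y}=\|\bm{y}\|$.

\medskip
{\bf Assumption A1}: Both $\Wt$ and $\Gt$ have rank $K$.

{\bf Assumption A2}: The following two conditions hold.

(1) SSC1: $\mathbb{C}\subseteq\cone(\Gt)$.

(2) SSC2: $\cone^*(\Gt)\cap\mathrm{bd}\,\mathbb{C}^*
=\{\alpha\bm{e}_k\mid\alpha\ge0,\ k=1,\dots,K\}$.
\medskip

\begin{theorem}\label{T:main}
Under Assumptions A1 and A2, the optimal solutions of (\ref{E:mvc}) are exactly
the pairs $(\Wt\bm{U}^{-1},\bm{U}\Gt)$ in which $\bm{U}$ is a permutation
matrix. Of Assumption A2, only SSC2 is needed when $K\ge3$, and only SSC1 when
$K\le2$.
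\end{theorem}

\begin{proof}
The listed pairs are feasible and have the same objective value. So it suffices
to show that any feasible $(\bm{W},\bm{G})$ with
$\det(\bm{G}\bm{G}^T)\ge\det(\Gt\Gt^T)$ is one of them.

\smallskip
Step 1: By A1, $\bm{\Pi}$ has rank $K$, so the rows of $\bm{G}$ and the rows of
$\Gt$ are two bases of its row space. Hence $\bm{G}=\bm{U}\Gt$ and
$\bm{W}=\Wt\bm{U}^{-1}$ for an invertible $\bm{U}$. Since
$\det(\bm{G}\bm{G}^T)=(\det\bm{U})^2\det(\Gt\Gt^T)$ and $\det(\Gt\Gt^T)>0$, we
have $|\det\bm{U}|\ge1$. Since $\bm{U}\one=\bm{U}\Gt\one=\one$ and
$\bm{U}\Gt\ge0$, each row $\bm{u}^T$ of $\bm{U}$ satisfies
\begin{equation}\label{E:row}
\one^T\bm{u}=1,\qquad \Gt^T\bm{u}\ge0 .
\end{equation}

Step 2: \emph{A solution $\bm{u}$ of (\ref{E:row}) with $\|\bm{u}\|\ge1$ is a
standard basis vector.}

If $K\ge3$, take distinct indices $a,b,c$ with $u_a\ge u_b\ge u_c$. The point
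$\bm{m}=(\bm{e}_a+\bm{e}_b)/2$ also satisfies (\ref{E:row}), and $\|\bm{m}\|<1$.
By continuity, some
\[
\bm{y}=(1-t)\bm{u}+t\bm{m},\qquad 0\le t<1,
\]
has norm $1$. It satisfies (\ref{E:row}), so by SSC2 it is a standard basis
vector. If $t>0$, then $y_a\ge y_b>y_c$, which is impossible for such a vector.
Thus $t=0$ and $\bm{u}=\bm{y}$.

If $K\le2$, each $\bm{e}_k$ lies in $\mathbb{C}$. By SSC1, $\bm{e}_k=\Gt\bm{r}$
for some $\bm{r}\ge0$, so $u_k=\bm{r}^T\Gt^T\bm{u}\ge0$. Nonnegative numbers
with $\sum_k u_k^2\ge\sum_k u_k=1$ are all $0$ or $1$, as required.

\smallskip
Step 3: By Step 2, each row of $\bm{U}$ is a standard basis vector or has norm
less than $1$. A row of the second kind would give $|\det\bm{U}|<1$ by
Lemma~\ref{L:hadamard}. So all rows are standard basis vectors, and the
invertible matrix $\bm{U}$ is a permutation matrix.
\end{proof}

Figure~\ref{F:segment} shows Step 2 for $K=3$. In the plane $\one^T\bm{y}=1$,
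the vectors of norm $1$ form the circle through
$\bm{e}_1,\bm{e}_2,\bm{e}_3$. The solutions of (\ref{E:row}) form a convex set
containing the triangle, and SSC2 says that this set meets the circle only at
the three vertices. The set therefore cannot reach a point $\bm{u}$ outside the
circle, because the segment from $\bm{u}$ to $\bm{m}$ would cross the circle
away from the vertices.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\filldraw[fill=gray!15] (210:1.6) -- (330:1.6) -- (90:1.6) -- cycle;
\draw (0,0) circle (1.6);
\draw[thick,dashed] (0,-0.8) -- (-1.52,-1.913);
\fill (210:1.6) circle (1.5pt) node[left] {$\bm{e}_a$};
\fill (330:1.6) circle (1.5pt) node[right] {$\bm{e}_b$};
\fill (90:1.6) circle (1.5pt) node[above] {$\bm{e}_c$};
\fill (0,-0.8) circle (1.5pt) node[above] {$\bm{m}$};
\fill (240:1.6) circle (1.5pt) node[below=2pt] {$\bm{y}$};
\fill (-1.52,-1.913) circle (1.5pt) node[left] {$\bm{u}$};
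\end{tikzpicture}
\caption{A solution $\bm{u}$ of (\ref{E:row}) outside the circle would produce
a point $\bm{y}$ that SSC2 forbids.}\label{F:segment}
\end{figure}

\section{Comparison with the duality proof}\label{S:compare}

Nothing in this section is needed for Theorem~\ref{T:main}.

\subsection{Ingredients of the two proofs}

The proofs of \citet{fu18} and \citet{qia} are already short, but they quote
three facts from convex analysis: the dual of $\cone(\Gt)$ is $\cone^*(\Gt)$,
taking duals reverses inclusions, and the dual of $\mathbb{C}$ is
$\mathbb{C}^*$. The last fact is the source of their bound $\|\bm{u}\|\le1$. It
takes a separate computation with the constant $\sqrt{K-1}$, which both papers
leave out. They then return to their chain of inequalities to analyze equality.

The proof above uses none of the three facts, and Step 2 obtains the bound and
its case of equality together. For $K\ge3$, the cone $\mathbb{C}$ and the
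hypothesis SSC1 never enter, and the only norm estimated directly is that of
$(\bm{e}_a+\bm{e}_b)/2$.

\subsection{The role of SSC1}

Omitting SSC1 for $K\ge3$ does not admit any new EMs, because Step 2 shows it
to be a consequence of SSC2.

\begin{corollary}
Let $K\ge3$, and let $\Gt\ge0$ have rank $K$ and satisfy $\Gt\one=\one$. Then
SSC2 implies SSC1.
\end{corollary}

\begin{proof}
For nonzero $\bm{y}\in\cone^*(\Gt)$, the vector $\Gt^T\bm{y}$ is nonnegative
and nonzero, so $\one^T\bm{y}=\one^T\Gt^T\bm{y}>0$. Step 2, applied to
$\bm{y}/(\one^T\bm{y})$, gives $\|\bm{y}\|\le\one^T\bm{y}$. Hence
$\cone^*(\Gt)\subseteq\mathbb{C}^*$, and this inclusion is equivalent to SSC1
\citep[Section~3]{gillisluce}.
\end{proof}

For $K=2$, SSC1 cannot be omitted. Here $\mathrm{bd}\,\mathbb{C}^*$ consists of
the two nonnegative half-axes, so every nonnegative $\Gt$ satisfies SSC2. With
$\Wt$ the identity matrix and
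$\Gt=\bm{\Pi}=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$,
the objective value is $1/9$, whereas exchanging the two factors gives the
value $1$.

\subsection{The orthogonal variant of SSC2}

\citet{fu15} replace SSC2 by a slightly weaker requirement: every orthogonal
$\bm{Q}$ with $\cone(\Gt)\subseteq\cone(\bm{Q})$ is a permutation matrix.
\citet{qia} use this wording when they illustrate SSC2, although their theorem
assumes the form in A2. The segment argument needs the form in A2. Under A1,
SSC1 and the orthogonal variant, the conclusion of Theorem~\ref{T:main} follows
by the classical route, in which one explicit vector can take the place of
duality.

To see this, keep Step 1. For a row $\bm{u}^T$ of $\bm{U}$, put
$\bm{q}=\bm{u}/\|\bm{u}\|$ and $\bm{x}=\one-\bm{q}\ge0$. Then
\[
(\one^T\bm{x})^2-(K-1)\|\bm{x}\|^2=(\one^T\bm{q}-1)^2\ge0,
\]
so $\bm{x}\in\mathbb{C}\subseteq\cone(\Gt)$, and (\ref{E:row}) gives
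$0\le\bm{u}^T\bm{x}=1-\|\bm{u}\|$. Since $|\det\bm{U}|\ge1$, all rows have norm
$1$ and none is shortened in the proof of Lemma~\ref{L:hadamard}. Thus $\bm{U}$
is orthogonal. Now $\Gt=\bm{U}^T\bm{G}$ gives
$\cone(\Gt)\subseteq\cone(\bm{U}^T)$, so $\bm{U}$ is a permutation matrix.

\section{Conclusion}\label{S:conclusion}

The uniqueness theorem for MVC-EMA follows from a change of basis, the
intermediate value theorem on a line segment, and Hadamard's inequality. Cone
duality is not required, and for each $K$ only one of the two scattering
conditions is used. Like the original theorem, the result concerns exact
factorizations and does not address noisy data.

\begin{thebibliography}{99}

\bibitem[Fu et~al.(2018)]{fu18}
Fu, X., Huang, K., \& Sidiropoulos, N. D. (2018). On identifiability of
nonnegative matrix factorization. \emph{IEEE Signal Processing Letters, 25}(3),
328--332. arXiv:1709.00614.

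\bibitem[Fu et~al.(2015)]{fu15}
Fu, X., Ma, W.-K., Huang, K., \& Sidiropoulos, N. D. (2015). Blind separation
of quasi-stationary sources: Exploiting convex geometry in covariance domain.
\emph{IEEE Transactions on Signal Processing, 63}(9), 2306--2320.

\bibitem[Gillis and Luce(2024)]{gillisluce}
Gillis, N., \& Luce, R. (2024). Checking the sufficiently scattered condition
using a global non-convex optimization software. arXiv:2402.06019.

\bibitem[Huang et~al.(2016)]{huang16}
Huang, K., Fu, X., \& Sidiropoulos, N. D. (2016). Anchor-free correlated topic
modeling: Identifiability and algorithm. \emph{Advances in Neural Information
Processing Systems, 29}. arXiv:1611.05010.

\bibitem[Huang et~al.(2014)]{huang14}
Huang, K., Sidiropoulos, N. D., \& Swami, A. (2014). Non-negative matrix
factorization revisited: Uniqueness and algorithm for symmetric decomposition.
\emph{IEEE Transactions on Signal Processing, 62}(1), 211--224.

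\bibitem[Qi et~al.(2026a)]{qia}
Qi, Q., Chen, Z., \& Van der Heijden, P. G. M. (2026a). Unmixing highly mixed
grain size distribution data via maximum volume constrained end member
analysis. arXiv:2601.00154.

\bibitem[Qi et~al.(2026b)]{qib}
Qi, Q., Chen, Z., \& Van der Heijden, P. G. M. (2026b). Identification of NMF
by choosing maximum-volume basis vectors. arXiv:2603.24227.

\bibitem[Tatli and Erdogan(2021)]{tatli}
Tatli, G., \& Erdogan, A. T. (2021). Polytopic matrix factorization:
Determinant maximization based criterion and identifiability. \emph{IEEE
Transactions on Signal Processing, 69}, 5431--5447. arXiv:2202.09638.

\bibitem[Vu Thanh and Gillis(2026)]{vuthanh}
Vu Thanh, O., \& Gillis, N. (2026). Maximum-volume nonnegative matrix
factorization. arXiv:2602.04795.

\bibitem[Weltje(1997)]{weltje}
Weltje, G. J. (1997). End-member modeling of compositional data:
Numerical-statistical algorithms for solving the explicit mixing problem.
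\emph{Mathematical Geology, 29}(4), 503--549.

\end{thebibliography}
\end{document}
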